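# The Limits of Generalization under Granularity Shift in Selectivity Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Xu, Marcus and Ives showed that a selectivity predictor induced by a signed measure, with in-distribution error $\epsilon$, has out-of-distribution (OOD) error $O(\sqrt\epsilon)$. They assume that the predictor's own errors do not cancel inside training queries. We determine how much OOD generalization is possible without this assumption when the query granularity shifts.

Suppose the training queries are translates of $k$ boxes in $d$ dimensions, and let $\theta_{k,d}$ be the best exponent achievable in an OOD bound $O(\epsilon^\theta)$. The exponent is $0$ for $k\le d$ and exactly $1/2$ for $k=d+1$. For all $k>d$ we prove
$$\Omega\Big(\frac{d}{k\log(2k/d)}\Big)\le 1-\theta_{k,d}\le\frac{d}{k+d-1},$$
and we find the exact value when $d\le2$. The lower bound on the error holds for every choice of boxes, and builds smooth probability densities from expander graphs. The upper bound holds for almost every choice of small boxes and for all signed measures of bounded total variation.

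## 1 Introduction

A query-driven selectivity model is fitted to one workload and then used on others. We ask how much of its accuracy survives when the sizes of the queries change. Wu et al. [1] call this scenario *granularity shift*, and their experiments show that it can severely degrade learned models.

**Limitations of prior results.** The OOD bound of [1] contains a constant that measures cancellation in the difference between the learned and true densities. This constant depends on the unknown error of the trained model, so it cannot be read off the workload.

> **Question 1:** *Which OOD rate follows from the signed measure property and the training workload alone?*

Wu et al. also propose using their theory to generate training queries. A generator can choose its query sizes, which suggests a design problem.

> **Question 2:** *How many granularities are needed to reach the rate $\sqrt\epsilon$, and how many to approach the rate $\epsilon$?*

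**A sketch of our results.** We answer both questions up to a logarithmic factor in the number of granularities, and exactly in several cases.

> **Simplified Theorems 4.1 and 5.1.** *With $d+1$ granularities, the best possible OOD guarantee is $\epsilon^{1/2+o(1)}$. With $d+2$, the square root can be beaten. For $0<\eta\le1/2$, a guarantee $O(\epsilon^{1-\eta})$ is achievable with $\lfloor d/\eta\rfloor+1$ granularities, and requires $\Omega\big(d/(\eta\log(1/\eta))\big)$ of them.*

The product of $d$ and $1/\eta$ is the main point. The natural hard example, a single plane wave, shows only that about $d+1/\eta$ granularities are needed. We superpose many waves of nearly equal frequency, arranged along an expander so that they cancel to high order on every training query.

**Organization.** §2 reviews prior work and §3 sets up the problem. §4 proves the lower bound and §5 the upper bound. §6 lists what remains open.

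## 2 Prior Work

**Selectivity learning [1, 2, 3].** Hu et al. [2] proved in-distribution learnability for predictors induced by probability measures. Wu et al. [1] extended this to signed measures and added the OOD bound recalled in §3.2. Shen, Panigrahi and Roy [3] bound regret under arbitrary workload changes. Their learner keeps receiving labels after the change, whereas ours does not.

**The three squares theorem [4, 5, 6].** A function on a large enough cube is determined by its integrals over translates of $d+1$ cubes with pairwise incommensurable sides. The threshold $d+1$ for *uniqueness* is therefore classical. Explicit deconvolvers, built from Bézout identities and interpolation, give stability with some finite loss of derivatives under Diophantine conditions [7, 8]. We borrow the use of Bézout identities. We know of no earlier determination of the optimal stability exponent on a bounded domain for $d\ge2$, or of its growth in $k$ and $d$.

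**Boxcar deconvolution [9, 10, 11].** On the circle, Diophantine approximation governs the recovery of a function from moving averages of one or several widths. Our case $d=1$ and our use of Dirichlet's theorem parallel this work. Our contribution concerns higher dimensions.

**Proof complexity [12, 13, 14].** Unique-neighbour expansion gives degree lower bounds for algebraic proofs of the pigeonhole principle [12, 13]. Signed sums over sets of pigeons serve as dual certificates in this area, for example in [14]. These ideas inspired §4, with granularities as pigeons and attributes as holes. We use no theorem from these papers.

## 3 Preliminaries and Problem Setup

### 3.1 Range Queries and Workloads

The data domain is $\mathcal X=(0,1]^d$. A *granularity* is a vector $a\in(0,1)^d$ of side lengths. Put
$$X_a=\prod_i[0,1-a_i),\qquad R(x,a)=\prod_i(x_i,x_i+a_i].$$
The workload $Q_a$ draws $R(x,a)$ with $x$ uniform in $X_a$. A *design* is a list $A=(a_1,\dots,a_k)$ of granularities $a_j=(a_{j1},\dots,a_{jd})$. Its training workload is $Q_A=\frac1k\sum_jQ_{a_j}$.

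The test workload $P$ draws two independent uniform endpoints in each attribute. It mixes all granularities:
$$P=2^d\int_{(0,1)^d}|X_b|\,Q_b\,db.\tag{1}$$

**Predictors.** Fix $V\ge1$. The true selectivity $S_D$ is induced by a probability measure on $\mathcal X$. The predictor $\hat S$ is induced by a signed measure of total variation at most $V$. If $\nu$ is the difference of the two measures, the error on a workload $Q$ is
$$\mathrm{er}_Q(\hat S)=\mathbb E_{R\sim Q}\big(\hat S(R)-S_D(R)\big)^2=\mathbb E_{R\sim Q}\,\nu(R)^2.$$

**Notation.** Let $\mathbf e(y)=\exp(2\pi\mathrm iy)$ and $\Delta_\alpha g(y)=g(y+\alpha)-g(y)$. The operator $T_a$ applies $\Delta_{a_i}$ in the $i$-th variable for every $i$. It converts a CDF into the masses of the boxes $R(x,a)$. Unless stated otherwise, constants in $\lesssim$ depend only on $k,d,A,V$. Bounds on the number of granularities, and on exponents, have absolute constants.

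### 3.2 Existing Theoretical Results

Theorem 4.2 of [1] gives $\mathrm{er}_P\le(C_1+1)C_2c_3^{-1}\sqrt{\mathrm{er}_Q}$ under three assumptions.

1. *Boundedness:* $|\hat S|\le C_1$.
2. *Coverage:* $\Pr_P[x\in R]\le C_2\Pr_Q[x\in R]$ for all $x$.
3. *No cancellation:* both measures have densities, and $\mathbb E_Q|\nu(R)|\ge c_3\,\mathbb E_Q\,|\nu|(R)$, where $|\nu|$ is the total variation measure.

The first two always hold in our setting. For coverage, a coordinate value $y$ is covered with probability $2y(1-y)$ under $P$. A training side of length $\alpha$ covers it with probability $\min(y,1-y,\alpha,1-\alpha)/(1-\alpha)$.

### 3.3 The Gap Left by the Third Assumption

**Example 3.1.** Let $d=1$, let the data be uniform, and let $\hat S$ have density $1+\frac12\sin8\pi x$. This predictor is exact on every interval of length $1/4$. On $(x,x+1/8]$ it errs by $\cos(8\pi x)/(8\pi)$.

**Problem Definition.** Let $\omega_A(\epsilon)$ be the supremum of $\mathrm{er}_P(\hat S)$ over all pairs $(S_D,\hat S)$ with $\mathrm{er}_{Q_A}(\hat S)\le\epsilon$. Define
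$$\theta_{k,d}=\sup\{\theta\ge0:\ \omega_A(\epsilon)=O(\epsilon^\theta)\text{ as }\epsilon\to0\text{ for some design }A\text{ of size }k\}.$$
We seek hard examples for every design (**Goal 1**), and designs whose guarantees nearly match them (**Goal 2**).

## 4 A Lower Bound for Every Design

### 4.1 Main Result

For $k>d$, put
$$r_+=\min\Big\{k-d,\ \ 1024\,\frac kd\Big\lceil\log_2\frac{700k}{d}\Big\rceil\Big\}.$$

> **Theorem 4.1 (OOD Error Lower Bound).** *Let $A$ be any design of size $k$, and let the data be uniform. There are predictors, induced by smooth probability densities with values in $[1/2,3/2]$, with the following properties.*
>
> *(a) If $k\le d$, one of them is exact on every training query and has $\mathrm{er}_P>0$.*
>
> *(b) If $k>d$, then for every sufficiently small $\epsilon>0$, one of them errs by at most $\sqrt\epsilon$ on every training query and has $\mathrm{er}_P\gtrsim\epsilon^{r_+/(r_++1)}$.*

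### 4.2 From Graphs to Hard Predictors

We first check that the test workload detects a plane wave, whatever its phase.

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_d\ge1$ and let $\zeta\in\mathbb C$ have modulus one. For $R=\prod_i(x_i,y_i]$, put $Z(R)=\prod_i(\mathbf e(\xi_iy_i)-\mathbf e(\xi_ix_i))$. Then $\mathbb E_P(\operatorname{Re}\zeta Z)^2\ge1/2$.*

*Proof.* Let $\mu(\xi)=\int_0^1\mathbf e(\xi x)\,dx$, so $|\mu(\xi)|\le1/(\pi\xi)$. The factors $Z_i$ of $Z$ are independent, and $Z_i^2$ is symmetric in the two endpoints. Hence
$$\mathbb E|Z_i|^2=2-2|\mu(\xi_i)|^2>1.7,\qquad|\mathbb EZ_i^2|=|2\mu(2\xi_i)-2\mu(\xi_i)^2|<0.6.$$
Therefore $\mathbb E(\operatorname{Re}\zeta Z)^2\ge\frac12(\mathbb E|Z|^2-|\mathbb EZ^2|)\ge\frac12(1.7^d-0.6^d)\ge\frac12$. ∎

Now consider a bipartite graph between the granularities $[k]$ and the attributes $[d]$, with adjacency written $j\sim i$. For $J\subseteq[k]$, let $\partial J$ be the set of attributes with exactly one neighbour in $J$. The *cost* of the graph is $W=\sum_{i\in[d]}\max(\deg i-1,0)$.

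**Lemma 4.2.** *Let $1\le s<k$ and $\gamma>0$. Suppose $\partial J\ne\emptyset$ whenever $1\le|J|\le s$, and $|\partial J|\ge\gamma$ whenever $|J|=s$. Then Theorem 4.1(b) holds with $r_+$ replaced by any $r\ge W/\gamma$.*

*Proof.* **Frequencies.** Let $H$ be a large integer. Dirichlet's theorem states that for any reals $\alpha_1,\dots,\alpha_m$ there are integers $1\le q\le H^m$ and $p_l$ with $|q\alpha_l-p_l|\le1/H$ for all $l$.

For each non-isolated attribute $i$, fix a neighbour $j_0$. Apply the theorem to the ratios $a_{li}/a_{j_0i}$ of the other neighbours $l$, taking $q=1$ if there are none. Set $\xi_i=\xi_{j_0i}=q/a_{j_0i}$ and $\xi_{li}=p_l/a_{li}$. For isolated $i$, set $\xi_i=1$. Then
$$\xi_i\ge1,\qquad\prod_i\xi_i\lesssim H^W,\qquad\text{and for }l\sim i:\quad a_{li}\xi_{li}\in\mathbb Z,\quad|\xi_{li}-\xi_i|\lesssim1/H.\tag{2}$$

**The construction.** Define
$$g_{i,J}(y)=\mathbf e(\xi_iy)-\sum_{l\in J,\ l\sim i}\mathbf e(\xi_{li}y),\qquad G(x)=\sum_{J\subseteq[k],\ |J|\le s}(-1)^{|J|}\prod_{i=1}^dg_{i,J}(x_i).\tag{3}$$
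We always have $|g_{i,J}|\le k+1$. If $i\in\partial J$, then (2) gives $|g_{i,J}|\lesssim1/H$ on $[0,1]$. So the term of $G$ indexed by $J$ has modulus $\lesssim H^{-|\partial J|}$ on $[0,1]^d$.

**Training queries.** Fix $j$. By (2), $\Delta_{a_{ji}}$ annihilates $\mathbf e(\xi_{ji}y)$ whenever $j\sim i$. Thus $\Delta_{a_{ji}}g_{i,J\cup\{j\}}=\Delta_{a_{ji}}g_{i,J}$ for every $i$ and $J$.

In $T_{a_j}G$, the terms indexed by $J$ and $J\cup\{j\}$ therefore cancel whenever $j\notin J$ and $|J|<s$. Only sets of size $s$ remain, so
$$|T_{a_j}G|\lesssim H^{-\gamma}\quad\text{on }X_{a_j}.\tag{4}$$

**Test queries.** The term $J=\emptyset$ is the plane wave $\mathbf e(\xi\cdot x)$, and every other term is $\lesssim1/H$. Hence, for all $b$ and all $x\in X_b$,
$$|T_bG(x)-Z(R(x,b))|\lesssim1/H.\tag{5}$$

**The predictor.** Let $g=\partial_1\cdots\partial_dG$. Its integral over $R(x,b)$ is $T_bG(x)$, and $|g|\lesssim H^W$ by (2). Choose $|\zeta|=1$ with $\operatorname{Re}(\zeta\int_{\mathcal X}g)=0$. For a small constant $\kappa>0$,
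$$\hat f=1+\kappa H^{-W}\operatorname{Re}(\zeta g)$$
is a probability density with values in $[1/2,3/2]$.

By (4), it errs by at most $CH^{-W-\gamma}$ on each training query. By (5) and Lemma 4.1, $\mathrm{er}_P\gtrsim H^{-2W}$ once $H$ is large. Take the least $H$ with $CH^{-W-\gamma}\le\sqrt\epsilon$. Then $\mathrm{er}_P\gtrsim\epsilon^{W/(W+\gamma)}\ge\epsilon^{r/(r+1)}$. ∎

### 4.3 Proof of Theorem 4.1

For (a), take $G(x)=\mathbf e(\xi\cdot x)$ with $\xi_i=1/a_{ii}$ for $i\le k$ and $\xi_i=1$ otherwise. Then $T_{a_j}G=0$ for every $j$. Define $\hat f$ as above with $W=0$, and apply Lemma 4.1.

For (b), first join each $j\le d$ to attribute $j$, and each $j>d$ to attribute $1$. Lemma 4.2 applies with $s=\gamma=1$ and $W=k-d$. This gives the first term of $r_+$.

For the second term we use the standard random construction of an expander. Put
$$K=k/d,\qquad m=2\lceil\log_2(700K)\rceil,\qquad h=4m,\qquad s=\lfloor d/(32h)\rfloor.$$
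The second term equals $128Kh$. If $s=0$, then $k-d<Kd<32Kh$ and we are done. So assume $s\ge1$.

Let each $j$ draw $h$ independent uniform attributes as its neighbours. For a set $J$ of size $t\le s$, expose its $th$ draws in order. Each repeats an earlier draw with conditional probability at most $th/d$. The probability of at least $tm$ repeats is thus at most $2^{th}(th/d)^{tm}=(16th/d)^{tm}$.

Since $16th/d\le1/2$, the probability that this happens for some $J$ is at most
$$\sum_{t=1}^s\Big(\frac{ek}{t}\cdot\frac{16th}{d}\cdot2^{1-m}\Big)^t=\sum_{t=1}^s\big(128eKm2^{-m}\big)^t<1.$$
The last step uses $m2^{-m}\le2^{-m/2}\le1/(700K)$ and $128e<350$.

Fix an outcome in which every such $J$ has fewer than $tm$ repeats. At least $th-2tm=th/2$ attributes are then drawn exactly once by $J$, and they belong to $\partial J$. Lemma 4.2 applies with $\gamma=sh/2\ge d/128$ and $W\le kh$, so $W/\gamma\le128Kh$. ∎

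### 4.4 Remark

The hard predictors are probability measures, so enforcing positivity and unit mass does not help.

The theorem also limits arbitrary learners if training labels are accurate only to within $\sqrt\epsilon$. The densities $1$ and $\hat f$ can then produce identical labels. Any learner, with any number of queries, has expected OOD error $\gtrsim\epsilon^{r_+/(r_++1)}$ on one of the two.

## 5 An Upper Bound for Almost Every Design

### 5.1 Main Result

For $k>d$, put
$$r_-=\begin{cases}(k-1)/d,&k<2^d,\\ k-2^d+1+(2^d-2)/d,&k\ge2^d.\end{cases}$$
In both cases $r_-\ge(k-1)/d$.

> **Theorem 5.1 (OOD Error Upper Bound).** *Let $k>d$. For almost every $A\in(0,\frac1{2k}]^{k\times d}$ and every $0<r<r_-$, there is $C=C(A,V,r)$ such that all pairs $(S_D,\hat S)$ and all granularities $b$ satisfy*
> $$|X_b|\;\mathrm{er}_{Q_b}(\hat S)\le C\,\mathrm{er}_{Q_A}(\hat S)^{r/(r+1)}.$$
> *In particular, by (1), $\mathrm{er}_P(\hat S)\le2^dC\,\mathrm{er}_{Q_A}(\hat S)^{r/(r+1)}$.*

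The measures need not have densities, and nothing is assumed about cancellation.

The proof has three steps. We extend the CDF of the error to all of $\mathbb R^d$ while keeping its training error under control. We then reduce the problem, near each frequency, to a polynomial identity. Finally we show that this identity rarely needs large coefficients.

Throughout this section, $a_{ji}\le1/(2k)\le1/4$ and $\epsilon=\mathrm{er}_{Q_A}(\hat S)$. Let $F(x)=\nu(\prod_i(0,x_i])$ on $[0,1)^d$. Then $T_aF(x)=\nu(R(x,a))$ for $x\in X_a$.

### 5.2 Extending the CDF

A *piece* of a function is obtained by restricting it to a box, extending by zero, translating, and multiplying by $\pm1$. Write $\langle x\rangle=1+|x|$.

**Lemma 5.1.** *The function $F$ has an extension $\tilde F$ to $\mathbb R^d$ with the following property. On each cell $u+[0,1)^d$, $u\in\mathbb Z^d$, the function $\tilde F$ is a sum of $\lesssim\langle u\rangle^{2kd}$ pieces of $F$, and each $T_{a_j}\tilde F$ is a sum of $\lesssim\langle u\rangle^{2kd}$ pieces of $T_{a_j}F|_{X_{a_j}}$.*

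*Proof.* We start in one dimension. Let $\alpha_1,\dots,\alpha_m>0$ have sum $L<\ell\le1$, and let $g$ be defined on $[0,\ell)$. There is a unique extension $\mathcal Eg$ to $\mathbb R$ with
$$\Delta_{\alpha_1}\cdots\Delta_{\alpha_m}\mathcal Eg(x)=0\qquad\text{for all }x\notin[0,\ell-L).$$
For $m=0$, it is the extension by zero. For $m\ge1$, the values at $x$ and $x+L$ have coefficients $\pm1$, and all other arguments lie between them at distance at least $\min_l\alpha_l$. So the equations with $x\ge\ell-L$ define the extension recursively on $[\ell,\infty)$, and those with $x<0$ define it on $(-\infty,0)$.

Let $\mathcal E_j$ be the corresponding operator for the interval $[0,\ell-\alpha_j)$ and the lengths other than $\alpha_j$. Uniqueness gives
$$\Delta_{\alpha_j}\mathcal Eg=\mathcal E_j\Delta_{\alpha_j}g.\tag{6}$$

We claim that on $[-T,T]$, for $T\ge1$, the function $\mathcal Eg$ is a sum of $O(T^{2m})$ pieces of $g$, with intervals, shifts and signs independent of $g$. This is clear for $m=0$.

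For $m\ge1$, cover $[-T,T]$ by $O(T)$ intervals $[n\alpha_m,(n+1)\alpha_m)$. On each one, telescoping writes $\mathcal Eg$ as one piece of $g$ plus $O(T)$ pieces of $\Delta_{\alpha_m}\mathcal Eg$ taken from $[-T-1,T+1]$. By (6) and induction, each of these is a sum of $O(T^{2m-2})$ pieces of $\Delta_{\alpha_m}g$. A piece of $\Delta_{\alpha_m}g$ is a sum of two pieces of $g$. This proves the claim.

Now apply $\mathcal E$ in each variable $i$, with $\ell=1$ and lengths $a_{1i},\dots,a_{ki}$. Operators in different variables commute. The claim gives the statement for $\tilde F$. Together with (6), it gives the statement for $T_{a_j}\tilde F$. ∎

Set $M=2kd+d+1$. Let $\hat\psi(x)=\int\psi(z)\mathbf e(-x\cdot z)\,dz$, and let $\|\psi\|_M$ be the norm of the Sobolev space $H^M(\mathbb R^d)$. This norm is equivalent to $\|\langle x\rangle^M\hat\psi\|_2$. By Lemma 5.1, the functional $\Lambda(\psi)=\int\tilde F\hat\psi$ is continuous on $H^M$. With $\Phi_a(z)=\prod_i(\mathbf e(a_iz_i)-1)$, a change of variables gives
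$$\Lambda(\Phi_a\psi)=\int(T_a\tilde F)\,\hat\psi.\tag{7}$$
For $n\in\mathbb Z^d$, put $I_n=n+[-1,1]^d$ and $N(n)=\prod_i\max(1,|n_i|)$.

**Lemma 5.2.** *For $\psi\in H^M$:*

*(a) $|\Lambda(\Phi_{a_j}\psi)|\lesssim\sqrt\epsilon\,\|\psi\|_M$ for every $j$.*

*(b) If $\psi$ is supported in $I_n$, then $|\Lambda(\psi)|\lesssim N(n)^{-1}\|\psi\|_M$.*

*Proof.* (a) A piece of $T_{a_j}F|_{X_{a_j}}$ has $L^2$ norm at most $\sqrt{k\epsilon}$. Lemma 5.1 gives $\|\langle x\rangle^{-M}T_{a_j}\tilde F\|_2\lesssim\sqrt\epsilon$. Apply Cauchy–Schwarz in (7).

(b) Write $\hat\psi(x)=\mathbf e(-n\cdot x)\varphi(x)$. Then $\varphi$ is the Fourier transform of an $H^M$ function supported in $[-1,1]^d$. So $\varphi$ and its derivatives of order at most $d$ are $\lesssim\langle x\rangle^{-M}\|\psi\|_M$.

Integrate by parts once in each variable with $n_i\ne0$. This shows that the integral of $\hat\psi$ over any box inside cell $u$ has modulus $\lesssim N(n)^{-1}\langle u\rangle^{-M}\|\psi\|_M$.

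Since $F(x)=\int\mathbb 1[y\le x]\,d\nu(y)$, every piece of $F$ is an integral of box indicators against $\pm\nu$. Also $|\nu|(\mathcal X)\le V+1$. Summing over pieces and cells proves (b), because $\sum_u\langle u\rangle^{2kd-M}<\infty$. ∎

### 5.3 Reduction to a Polynomial Identity

For a real $k\times d$ matrix $\lambda$, put $\Pi_j(z)=\prod_i(z_i-\lambda_{ji})$. Define
$$B(\lambda)=\inf\Big\{\sum_j\|\Psi_j\|:\ \sum_j\Psi_j\Pi_j=1\Big\}.$$
Here the $\Psi_j$ are polynomials of degree at most $d$ in each variable, $\|\Psi\|$ is the sum of the absolute values of the coefficients, and $\inf\emptyset=\infty$.

For an integer $n$ and $0<\alpha\le1/4$, let $p$ be the *nonzero* integer nearest to $n\alpha$, taking the larger in a tie. Put $\lambda(n,\alpha)=p/\alpha-n$, so that $|\lambda(n,\alpha)|\le1/\alpha$. For $n\in\mathbb Z^d$, let $B_n$ be the value of $B$ at the matrix $\lambda_{ji}=\lambda(n_i,a_{ji})$.

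**Lemma 5.3.** *For every granularity $b$ and every $t>0$,*
$$\|T_bF\|_{L^2(X_b)}\lesssim t\sqrt\epsilon+\Big(\sum_{n:\,B_n>t}N(n)^{-2}\Big)^{1/2}.$$

*Proof.* Fix $0<\alpha\le1/4$. For $n\in\mathbb Z$, $\beta\in[0,1]$ and $\lambda=\lambda(n,\alpha)$, consider
$$w(z)=(z-\lambda)\,\frac{\mathbf e(\beta(n+z))-1}{\mathbf e(\alpha(n+z))-1},\qquad z\in[-1,1].$$
The denominator has simple zeros where $\alpha(n+z)\in\mathbb Z$. A zero at $n+z=0$ is cancelled by the numerator. Any other zero in $[-1,1]$ comes from a nonzero integer within $1/4$ of $n\alpha$, so it is at $z=\lambda$. Thus $w$ is smooth in $(z,\beta)$.

Its $C^M$ norm in $z$ is bounded uniformly in $n$ and $\beta$. Indeed, for $|n|\ge1/\alpha$ the denominator is $\mathbf e(y)-1$ with $y=\alpha(z-\lambda)\in[-3/4,3/4]$, and $y/(\mathbf e(y)-1)$ is smooth on that interval. Compactness handles the finitely many other $n$.

Now let $n\in\mathbb Z^d$ have $B_n\le t$. Take an identity $1=\sum_j\Psi_j\Pi_j$ with $\sum_j\|\Psi_j\|\le2t$, and multiply it by $\Phi_b(n+z)$. On $[-1,1]^d$ this gives
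$$\Phi_b(n+z)=\sum_j\Big(\Psi_j(z)\prod_iw_{ji}(z_i)\Big)\Phi_{a_j}(n+z),$$
where $w_{ji}$ is the function $w$ for the parameters $(n_i,a_{ji},b_i)$.

Take a smooth partition of unity $\chi_n=\chi(\cdot-n)$, with $\chi$ compactly supported in $(-1,1)^d$. Patching the identities together yields
$$\Phi_b=\sum_jm_j\Phi_{a_j}+\sum_{n:\,B_n>t}\chi_n\Phi_b,\qquad\|m_j\|_{C^M(\mathbb R^d)}\lesssim t.$$

Let $\hat\psi$ be any function supported in $X_b$ with $\|\hat\psi\|_2=1$. Then $\|\psi\|_M\lesssim1$. Multiply the last identity by $\psi$; the resulting series converges in $H^M$. By (7) and Lemma 5.2,
$$\Big|\int_{X_b}(T_bF)\,\hat\psi\Big|\lesssim t\sqrt\epsilon+\sum_{n:\,B_n>t}N(n)^{-1}\|\chi_n\Phi_b\psi\|_M.$$
The cubes $I_n$ have bounded overlap, so $\sum_n\|\chi_n\Phi_b\psi\|_M^2\lesssim1$. Apply Cauchy–Schwarz and take the supremum over $\hat\psi$. ∎

### 5.4 Large Coefficients Are Rare

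**Lemma 5.4.** *Let $k>d$. Suppose the entries of $\lambda$ are independent, lie in $[-C_0,C_0]$, and have densities at most $C_0$. For $0<q<r_-$, the moment $\mathbb E\,B(\lambda)^q$ is bounded in terms of $k,d,C_0,q$.*

*Proof.* Constants in this proof depend only on $k,d,C_0,q$.

**The range $q<(k-1)/d$.** Almost surely the entries are distinct. For each column $i$, give the pair $\{j,l\}$ the nonnegative weight $\log(2C_0/|\lambda_{ji}-\lambda_{li}|)$. Let $\tau_i(J)$ be the maximum weight of a spanning tree on $J\subseteq[k]$.

Let $|J|=d+1$. Lagrange interpolation of the constant $1$ in each variable gives
$$1=\sum_{\pi:[d]\to J}\ \prod_{i=1}^d\ \prod_{l\in J\setminus\{\pi(i)\}}\frac{z_i-\lambda_{li}}{\lambda_{\pi(i)i}-\lambda_{li}}.$$
Each map $\pi$ misses some $l\in J$, and its term is then divisible by $\Pi_l$. The denominators from column $i$ correspond to a star spanning $J$. Hence
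$$\log B\le O(1)+\sum_i\tau_i(J).\tag{8}$$

We average (8) over a uniformly random $(d+1)$-set $J$. Fix $i$ and $y>0$. Let $\mathcal U_y$ be the set of components of the graph on $[k]$ whose edges are the pairs of weight greater than $y$. A tree on $J$ has at most $\sum_{U\in\mathcal U_y}(|U\cap J|-1)_+$ such edges. For $J=[k]$, Kruskal's greedy tree attains this number for every $y$.

For $|U|=c$,
$$\mathbb E_J(|U\cap J|-1)_+=\frac{c(d+1)}k-1+\binom{k-c}{d+1}\Big/\binom k{d+1}.$$
This is convex on $c\in\{1,\dots,k\}$. It equals $0$ at $c=1$ and $d$ at $c=k$, so it is at most $\frac d{k-1}(c-1)$. Summing over $U$ and integrating over $y$ gives $\mathbb E_J\tau_i(J)\le\frac d{k-1}\tau_i([k])$.

With $\sigma=qd/(k-1)<1$, we obtain
$$B^q\lesssim\prod_i\exp\big(\sigma\tau_i([k])\big)\lesssim\prod_i\ \sum_{\mathcal T}\ \prod_{\{j,l\}\in\mathcal T}|\lambda_{ji}-\lambda_{li}|^{-\sigma},$$
where $\mathcal T$ ranges over the spanning trees on $[k]$. Since $\sup_y\mathbb E|\lambda_{ji}-y|^{-\sigma}\lesssim1$, integrating out one leaf at a time bounds the expectation for each tree. The columns are independent, so $\mathbb EB^q\lesssim1$. This proves the lemma when $k<2^d$ or $d=1$.

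**The case $k\ge2^d$, $d\ge2$.** Put $m=2^d-1>d$, so $r_-=(m-1)/d+(k-m)$. Write $q=\sigma r_-$ with $\sigma<1$. Let $v_j\in\mathbb R^{2^d}$ be the coefficient vector of $\Pi_j$. For every unit vector $u$,
$$\mathbb E\,|u\cdot v_j|^{-\sigma}\lesssim1.\tag{9}$$
To see this, note that $u\cdot v_j$ is a multilinear polynomial in row $j$, with some coefficient of modulus at least $2^{-d/2}$. Apply the one-variable bound $\mathbb E|\alpha\lambda_{ji}+\beta|^{-\sigma}\lesssim\max(|\alpha|,|\beta|)^{-\sigma}$ in each variable, always keeping the part that contains this coefficient.

By (9), any $m$ of the $v_j$ are almost surely linearly independent. For $|J|=m$, let $u_J$ be a unit normal to the span of $\{v_j\}_{j\in J}$. Let $B^{(J)}\ge B$ be the value of $B$ on the rows in $J$.

Choose $J$ maximizing the $m$-dimensional volume spanned by these vectors. For $l\notin J$, Cramer's rule expresses the polynomial $1$ in the basis $\{\Pi_j\}_{j\in J\cup\{l\}}$. Each numerator has modulus at most the maximal volume. The denominator has modulus equal to that volume times $|u_J\cdot v_l|$. So $B\le2^d/|u_J\cdot v_l|$ for every $l\notin J$, and therefore
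$$B^q\lesssim\sum_{|J|=m}\big(B^{(J)}\big)^{\sigma(m-1)/d}\prod_{l\notin J}|u_J\cdot v_l|^{-\sigma}.$$
In each term, condition on the rows in $J$ and apply (9) to the other rows. Then apply the first part of the proof with $m$ in place of $k$. ∎

### 5.5 Proof of Theorem 5.1

Fix $0<\alpha_0<1/(2k)$, and draw the $a_{ji}$ independently and uniformly from $[\alpha_0,1/(2k)]$. For each $n\in\mathbb Z^d$, the entries $\lambda(n_i,a_{ji})$ are independent and bounded by $1/\alpha_0$.

Their densities are bounded uniformly in $n$. If $n_i=0$, the entry is $1/a_{ji}$. Otherwise the integer $p$ in its definition takes at most $|n_i|$ values, each with $|p|\ge\alpha_0|n_i|/2$. For each value, the map $\alpha\mapsto p/\alpha-n_i$ is monotone with derivative of modulus at least $|p|$, so it contributes $O(1/|n_i|)$ to the density.

Fix $0<q<r_-$ and $0<\eta<1$. By Lemma 5.4, the series $\sum_nB_n^qN(n)^{-1-\eta}$ has finite expectation, so it converges almost surely. For such a design, put $r=q/(1+\eta)$. With a constant depending also on $q$ and $\eta$,
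$$\Big(\sum_{B_n>t}N(n)^{-2}\Big)^{1/2}\le\Big(\sum_{B_n>t}N(n)^{-1-\eta}\Big)^{1/(1+\eta)}\lesssim t^{-r}.$$
Apply Lemma 5.3 with $t=\epsilon^{-1/(2r+2)}$, or let $t\to\infty$ if $\epsilon=0$. This gives
$$|X_b|\,\mathrm{er}_{Q_b}(\hat S)=\|T_bF\|_{L^2(X_b)}^2\lesssim\epsilon^{r/(r+1)}.$$
Since $\epsilon\le(V+1)^2$, the bound also holds for every smaller $r$. Letting $q\uparrow r_-$, $\eta\downarrow0$ and $\alpha_0\downarrow0$ along sequences completes the proof. ∎

### 5.6 Summary and Discussion

> **Summary of the results.** *For $k>d$, we have $\dfrac1{1+r_+}\le1-\theta_{k,d}\le\dfrac1{1+r_-}$.*

| Regime | Optimal OOD exponent $\theta_{k,d}$ |
|---|---|
| $k\le d$ | $0$ |
| $k=d+1$ | $1/2$ |
| $d\le2$ and $k>d$ | $1-1/(k-d+1)$ |
| all $k>d$ | between $1-\frac d{k+d-1}$ and $1-\Omega\big(\frac d{k\log(2k/d)}\big)$ |
| $k\ge2^{d+1}$ | $1-\Theta(1/k)$ |

The fourth row gives the granularity counts stated in §1. The last row, at $k=2^{d+1}$, shows that the logarithm in $r_+$ cannot be removed in general.

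Theorem 5.1 is deterministic once the design is fixed. Any in-distribution guarantee that holds with probability $1-\delta$, including the one in [1], therefore yields an OOD guarantee with the same probability.

## 6 Conclusions and Open Problems

Under granularity shift, the no-cancellation assumption of [1] can be replaced by a choice of training workload. The square-root exponent is optimal for the smallest number of granularities that generalizes at all. Beyond that point, the exponent is governed by the number of granularities per attribute, up to a logarithmic factor.

Three questions remain. First, our bounds on $1-\theta_{k,d}$ agree up to absolute constants when $k=O(d)$ or $k\ge2^{d+1}$, but leave a factor $O(\log(2k/d))$ in between. Second, the results concern $\epsilon\to0$ for a fixed design. We have not tracked how the constants in the error bounds grow with $k$ and $d$, and the expander term in $r_+$ improves on $k-d$ only for large $d$. Third, Theorem 5.1 applies to random designs, and explicit designs with the same guarantee would be useful.
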